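\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclarePairedDelimiter\norm{\|}{\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Crossing-free formation control: A maximum principle, and convergence of planar formations from every convex drawing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a feedback law that steers any number of single-integrator agents in the plane to a shape specified by distances and angles, with no collision and no crossing of edges. The formation graph is any triangulated disk or $3$-connected plane graph. The desired formation is a convex drawing of the graph, that is, a crossing-free drawing whose faces and boundary are strictly convex. Convergence is exponential from \emph{every} convex drawing, under any prescribed speed limit. Interior agents sense only their neighbors, and boundary agents sense their first and second neighbors along the boundary. No communication, memory or common coordinate system is used. For a triangulation with a triangular boundary, no law can achieve crossing-free convergence from a larger set. The proof rests on a maximum principle for an affine-invariant local error. For a high-gain choice of the interior law, we also obtain explicit bounds on the convergence rate and travel distance when the boundary is at rest, and we show that bounded disturbances cannot create a crossing while the boundary stays strictly convex.
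\end{abstract}

\section{Introduction}
In rigidity-based formation control, a desired shape is described by distances or angles, and each agent reduces the errors that it measures in its own coordinate system \cite{oh,krick,jing,chencao}. Kwon and Ahn (2018) \cite{kwon} developed this approach for mixed distance and angle constraints. They proved local exponential stability of a gradient law for $n$ agents. For three agents in the plane they also obtained almost global convergence, under the assumption that no collision occurs. The key to the three-agent result is that the triangle never degenerates.

This suggests the following question for $n$ agents. Suppose that a formation consists of many triangles, and that it is distorted arbitrarily but no triangle is turned over. Can the agents recover the desired shape, without ever flattening a triangle, from the same local measurements? A positive answer gives convergence far from the desired shape together with collision avoidance, even between agents that do not sense each other.

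Existing results on nonlocal convergence fall into several groups. The first concerns special graphs. Chen et al. (2017) \cite{cbb} treat triangulated Laman graphs, which are built by attaching one triangle at a time and contain no wheel. Directed graphs are treated in \cite{directed}, where collision avoidance needs an extra condition on the initial errors, and trees are treated in \cite{trees}. The second group covers general graphs by linear barycentric laws \cite{khan,lin} or by controllers with internal states \cite{zhao}. These converge globally or almost globally, but come with no guarantee against crossings. Safety filters can be added to prevent collisions, but they may cause deadlock \cite{wang}.

The existence of a crossing-free motion is classical. It is due to Cairns (1944) \cite{cairns} for triangulations and to Thomassen (1983) \cite{thomassen} for convex drawings; see also \cite{bch,alamdari}. The closest work to this paper is Floater and Gotsman (1999) \cite{fg}, who interpolate barycentric weights and solve a linear system for all positions at each instant. These motions are planned from the entire initial and final drawings. To the best of our knowledge, it was not known that such a motion can always be generated by memoryless local feedback.

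The contributions of this paper are as follows. First, we introduce a local error that is invariant under affine maps. We show that, if the speed of every agent is the same increasing function of its own error, then the errors obey a maximum principle (Theorem~\ref{thm:max}). Second, we answer the question above. For every triangulated disk and every $3$-connected plane graph, the agents converge exponentially from every convex drawing to the desired one, up to congruence and through convex drawings (Theorem~\ref{thm:main}). A regularized law converges from arbitrary positions of the interior agents (Theorem~\ref{thm:global}), and the results extend to stacked tetrahedral meshes in $\R^3$ (Corollary~\ref{cor:3d}). Third, for a high-gain speed function, we bound the convergence time and travel distance when the boundary is at rest, and prove robustness to bounded disturbances (Theorems~\ref{thm:rate} and~\ref{thm:robust}). Unlike the law in \cite{kwon}, the interior law is not derived from a common potential.

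Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:theory} establishes the maximum principle. Sections~\ref{sec:conv} and~\ref{sec:rate} apply it to formation control. Section~\ref{sec:ex} shows that the gradient law of \cite{kwon} and the linear barycentric law both fail at this task, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}
Let $\cG=(\cV,\mathcal{E})$ be a simple plane graph with $n$ vertices that is either $3$-connected or a triangulation of a disk. The vertices of its outer cycle form the set $\cB$ of \emph{boundary agents}, and $\cI=\cV\setminus\cB$ is the set of \emph{interior agents}, which we take to be nonempty. The neighbor set of $i$ is $\cN_i$. Agent $i$ has position $p_i\in\R^2$ and dynamics $\dot p_i=u_i$. We write $z_{ji}=p_j-p_i$, and $q=(p_i)_{i\in\cB}$ for the boundary polygon. A convex polygon is \emph{strictly convex} if all its angles lie in $(0,\pi)$. The open set of strictly convex boundary polygons, of either orientation, is denoted by $\cC$.

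\begin{definition}[Convex drawing]
A configuration $p\in\R^{2n}$ is a \emph{convex drawing} if its straight-line drawing is an embedding of $\cG$ with the given facial cycles and outer cycle, and each of these cycles is a strictly convex polygon. The set of convex drawings is denoted by $\cD$.
\end{definition}

\emph{Weights} are numbers $w_{ij}>0$, for $i\in\cI$ and $j\in\cN_i$, with $\sum_j w_{ij}=1$. They need not be symmetric. Since $\cG$ is connected, the linear system
\begin{equation}\label{eq:lin}
\sum_{j\in\cN_i}w_{ij}z_{ji}=r_i,\qquad i\in\cI,
\end{equation}
has a unique solution $p=P(w,q,r)$ for given boundary positions $q$, and $P$ is continuous. We use the following form of Tutte's theorem \cite{tutte}, proved in \cite{floater} for triangulated disks and in \cite{ggt} for $3$-connected graphs.

\begin{lemma}[\cite{tutte,floater,ggt}]\label{lem:tutte}
For all weights $w$ and all $q\in\cC$, the configuration $P(w,q,0)$ is a convex drawing.
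\end{lemma}

In a convex drawing, all angles around an interior agent are less than $\pi$. Conversely, an interior point of the convex hull of finitely many points is a convex combination of them with positive coefficients. Lemma~\ref{lem:tutte} therefore gives
\begin{equation}\label{eq:D}
\cD=\bigl\{p \;\big|\; q\in\cC,\ p_i\in\operatorname{int}\operatorname{conv}\{p_j\mid j\in\cN_i\}\text{ for all }i\in\cI\bigr\}.
\end{equation}
In particular, $\cD$ is open.

\begin{assumption}\label{as:target}
The desired formation $p^*$ is a convex drawing. Each interior agent stores weights $a_{ij}$ with $\sum_j a_{ij}z^*_{ji}=0$. We put $\mu=\min a_{ij}$.
\end{assumption}

For instance, $a_{ij}$ can be the mean value coordinates \cite{mvc}. These depend only on the desired angles of the triangles formed by $i$ and two consecutive neighbors. The only distance constraints used below are the lengths of the boundary edges.

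\begin{assumption}\label{as:sense}
Each interior agent measures the relative positions of its neighbors. Each boundary agent measures those of its first and second neighbors along the outer cycle. The agents share a unit of length, but their orthonormal frames are arbitrary and may differ in handedness.
\end{assumption}

\begin{remark}
Any planar shape whose convex hull has no three collinear agents on its boundary satisfies Assumption~\ref{as:target}, with $\cG$ any triangulation of its points. For a triangulation, Assumption~\ref{as:sense} requires no more than the sensing graph of \cite{kwon} for the triangle angles and boundary angles. If the boundary is a triangle, only edges of $\cG$ are sensed.
\end{remark}

\section{Barycentric error and maximum principle}\label{sec:theory}
By Lemma~\ref{lem:tutte}, a drawing cannot degenerate while its boundary and its weights stay in compact sets. We therefore measure the error of an agent in terms of weights.

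\subsection{Barycentric error}
Fix a parameter $\varepsilon\ge0$. The main case is $\varepsilon=0$, where we put $\cU=\cD$. For $\varepsilon>0$ we put $\cU=\{p\mid q\in\cC\}$.

\begin{definition}[Barycentric error]
For $p\in\cU$ and $i\in\cI$, let
\begin{equation}\label{eq:H}
H_i(p)=\min\Bigl\{\sum_{j\in\cN_i}a_{ij}\log\frac{a_{ij}}{w_{ij}}+\frac12\norm{y_i}^2\;\Big|\; w_{ij}>0,\ y_i\in\R^2,\ \sum_jw_{ij}=1,\ \sum_jw_{ij}z_{ji}=\varepsilon y_i\Bigr\}.
\end{equation}
The \emph{barycentric error} of agent $i$ is $\sigma_i=\sqrt{2H_i}$.
\end{definition}

From now on, $w_{ij}$ and $y_i$ denote the minimizer, and $\xi_i\in\R^2$ denotes the Lagrange multiplier of the last constraint. For $\varepsilon=0$, the vector $\xi_i$ is the maximizer of the concave function $\xi\mapsto\sum_ja_{ij}\log(1+\xi^\top z_{ji})$, and $H_i$ is its maximum value.

\begin{lemma}\label{lem:H}
The functions $w_{ij},y_i,\xi_i,H_i$ are well defined and smooth on $\cU$, and have the following properties:
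\begin{enumerate}[(i)]
\item $H_i\ge0$, with equality if and only if $\sum_ja_{ij}z_{ji}=0$.
\item Along any differentiable motion, $\dot H_i=\xi_i^\top\bigl(\sum_jw_{ij}\dot p_j-\dot p_i\bigr)$.
\item $\sigma_i$ is locally Lipschitz. On each compact subset of $\cU$, there are $c,C>0$ with $c\norm{\xi_i}\le\sigma_i\le C\norm{\xi_i}$.
\item $\norm{y_i}\le\sigma_i$ and $w_{ij}\ge\omega(\sigma_i)$, where $\omega(\sigma)=\mu\exp\bigl(-1-\sigma^2/(2\mu)\bigr)$.
\item If $\varepsilon=0$, then $\norm{\xi_i}\sum_jw_{ij}\norm{z_{ji}}\ge 2\mu\sigma_i/(1+\sigma_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the index $i$. The problem is feasible; for $\varepsilon=0$ this follows from \eqref{eq:D}. The objective has a positive definite Hessian, and its sublevel sets in the feasible set are compact. The equality constraints are independent, because either $\varepsilon>0$ or the $z_j$ affinely span the plane. Hence the minimizer and the multipliers are unique, and they are smooth by the implicit function theorem.

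The Lagrange conditions are $y=\varepsilon\xi$ and $a_j/w_j=\nu+\xi^\top z_j$ for a scalar $\nu$. Multiplying by $w_j$ and summing gives $\nu=1-\varepsilon^2\norm{\xi}^2$. Thus $\tau_j=w_j/a_j$ satisfies
\begin{equation}\label{eq:kkt}
\tau_j=\frac1{1+x_j},\qquad x_j=\xi^\top(z_j-\varepsilon^2\xi).
\end{equation}
Since $\sum_ja_j(\tau_j-1)=0$, we have
\begin{equation}\label{eq:sum}
H=\sum_ja_j(\tau_j-1-\log\tau_j)+\tfrac12\norm{y}^2,
\end{equation}
where every term is nonnegative.

(i) By \eqref{eq:sum}, $H=0$ exactly when $(w,y)=(a,0)$ is feasible.

(ii) Differentiating the Lagrangian at the minimizer gives $\partial H/\partial z_j=w_j\xi^\top$. The claim follows from $\sum_jw_j=1$.

(iii) We have $\log(1+x)-x/(1+x)=\frac12x^2\chi(x)^2$ for a smooth positive function $\chi$ on $(-1,\infty)$. By \eqref{eq:kkt} and \eqref{eq:sum}, $\sigma=\norm{M\xi}$, where the matrix $M$ consists of the rows $\sqrt{a_j}\,\chi(x_j)(z_j-\varepsilon^2\xi)^\top$ and the block $\varepsilon I$. This matrix is smooth in $p$ and has full column rank, which proves (iii).

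(iv) Each term of \eqref{eq:sum} is at most $\sigma^2/2$. Hence $\norm{y}\le\sigma$ and $\log\tau_j\ge-1-\sigma^2/(2\mu)$.

(v) Here $y=0$, so some $j$ satisfies $\tau_j-1-\log\tau_j\ge\sigma^2/2$. If $\tau_j\ge1$, the left side is at most $(\tau_j-1)^2/2$, so $\tau_j-1\ge\sigma$. If $\tau_j<1$, it is at most $(\log\tau_j)^2/2$, so $1-\tau_j\ge1-e^{-\sigma}\ge\sigma/(1+\sigma)$. As $w$ and $a$ have the same sum,
\[
\sum_k|a_k-w_k|\ge2|a_j-w_j|\ge\frac{2\mu\sigma}{1+\sigma}.
\]
Finally, $a_k-w_k=w_k\xi^\top z_k$ by \eqref{eq:kkt}.
\end{proof}

\subsection{Maximum principle}
A \emph{speed function} is a $C^1$ function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi'>0$. All interior agents use the same speed function and the law
\begin{equation}\label{eq:law}
u_i=\varphi(\sigma_i)\frac{\xi_i}{\norm{\xi_i}},\qquad i\in\cI,
\end{equation}
with $u_i=0$ if $\xi_i=0$. By Lemma~\ref{lem:H}-(ii), each agent moves in the direction of steepest descent of its own error.

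The input $u_i$ depends only on $z_{ji}$, $j\in\cN_i$. An orthogonal change of these vectors fixes $\sigma_i$ and transforms $\xi_i$ in the same way, so \eqref{eq:law} can be evaluated in any local frame. The law is locally Lipschitz on $\cU$. This follows from Lemma~\ref{lem:H}-(iii) and the inequality $\bigl\|\xi/\norm{\xi}-\xi'/\norm{\xi'}\bigr\|\le2\norm{\xi-\xi'}/\norm{\xi}$.

We write $s_i=\varphi(\sigma_i)=\norm{u_i}$ and $S=\max_{i\in\cI}s_i$. Where $\sigma_i>0$, we put $\kappa_i=\varphi'(\sigma_i)\norm{\xi_i}/\sigma_i>0$.

\begin{lemma}\label{lem:ineq}
Let $i\in\cI$.
\begin{enumerate}[(i)]
\item If $\sigma_i>0$ and $\dot p_i=u_i+\delta_i$, then
\begin{equation}\label{eq:key}
\dot s_i\le\kappa_i\Bigl(\sum_jw_{ij}\norm{\dot p_j}-s_i+\norm{\delta_i}\Bigr).
\end{equation}
\item Fix $\bar\sigma\ge0$, and put $\omega=\omega(\bar\sigma)$ and $\eta=(\omega/2)^n$. For $j\in\cV$, let $k_j$ be the graph distance from $j$ to $\cB$, and let $\psi_j=1-(\omega/2)^{k_j}$. Then $\frac12\le\psi_i\le1$, and $\sigma_i\le\bar\sigma$ implies $\sum_jw_{ij}\psi_j\le\psi_i-\eta$.
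\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\dot s_i=\varphi'(\sigma_i)\dot H_i/\sigma_i$ and $\xi_i^\top u_i=\norm{\xi_i}s_i$. Apply the Cauchy--Schwarz inequality to the other terms in Lemma~\ref{lem:H}-(ii).

(ii) The bounds on $\psi_i$ hold because $k_i\ge1$ and $\omega\le1$. Some neighbor $j$ has $k_j=k_i-1$, and $w_{ij}\ge\omega$. Therefore $\sum_jw_{ij}\psi_j\le1-\omega(\omega/2)^{k_i-1}=\psi_i-(\omega/2)^{k_i}$.
\end{proof}

We will repeatedly use the following fact. A maximum of finitely many locally Lipschitz functions of time is locally Lipschitz, and at almost every time its derivative equals that of any function attaining the maximum. Differential inequalities below are meant almost everywhere.

\begin{theorem}[Maximum principle]\label{thm:max}
Suppose that the boundary follows a Lipschitz path $q(t)\in\cC$, $t\ge0$, along which the speed of each boundary agent is at most $b<\sup\varphi$. Let the interior agents follow \eqref{eq:law}, with $p(0)\in\cU$.
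\begin{enumerate}[(i)]
\item The solution exists and remains in $\cU$ for all $t\ge0$, and $S(t)\le\max\{S(0),b\}$.
\item Suppose also that $q(t)$ stays in a compact subset of $\cC$ and that the boundary speeds decay exponentially, so that $q(t)\to q^\infty$. Then $p(t)$ stays in a compact subset of $\cU$ and converges exponentially to $P(a,q^\infty,0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $[0,T)$ be the maximal interval of existence in $\cU$. If $s_i=S>b$, then no agent is faster than $i$, and \eqref{eq:key} gives $\dot s_i\le0$. Hence $S\le\max\{S(0),b\}<\sup\varphi$ on $[0,T)$. All errors are therefore bounded by
\begin{equation}\label{eq:bar}
\bar\sigma=\varphi^{-1}\bigl(\max\{S(0),b\}\bigr)<\infty.
\end{equation}
By the constraints in \eqref{eq:H} and Lemma~\ref{lem:H}-(iv),
\begin{equation}\label{eq:rep}
p(t)=P\bigl(w(t),q(t),\varepsilon y(t)\bigr),\qquad w_{ij}(t)\ge\omega(\bar\sigma),\qquad\norm{y_i(t)}\le\bar\sigma .
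\end{equation}
Suppose $T<\infty$. The weights and vectors satisfying these bounds form a compact set, and so does $q([0,T])$. The configurations that $P$ assigns to them form a compact subset of $\cU$; for $\varepsilon=0$ this is Lemma~\ref{lem:tutte}. The solution then extends beyond $T$, a contradiction.

(ii) Now \eqref{eq:rep} confines the whole trajectory to a compact subset of $\cU$. By Lemma~\ref{lem:H}-(iii), $\kappa_i\ge\kappa_0$ there for some $\kappa_0>0$. Let $Be^{-\lambda t}$ bound the boundary speeds, and put $\Phi=\max_{i\in\cI}s_i/\psi_i$ with $\psi$ and $\eta$ as in Lemma~\ref{lem:ineq}-(ii). For an agent attaining this maximum,
\[
\sum_jw_{ij}\norm{\dot p_j}-s_i\le\Phi\Bigl(\sum_jw_{ij}\psi_j-\psi_i\Bigr)+Be^{-\lambda t}\le-\eta\Phi+Be^{-\lambda t}.
\]
Thus $\dot\Phi\le-\kappa_0\eta\Phi/2$ whenever $\Phi>2Be^{-\lambda t}/\eta$. With $\lambda'=\min\{\lambda,\kappa_0\eta/2\}$, the function $e^{\lambda't}\Phi$ cannot increase while it exceeds $2B/\eta$, so it is bounded. All speeds therefore decay exponentially, and $p(t)$ converges exponentially. At the limit all errors vanish, so the limit is $P(a,q^\infty,0)$ by Lemma~\ref{lem:H}-(i).
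\end{proof}

\begin{remark}
Relation to earlier work: For $\varepsilon=0$, problem \eqref{eq:H} and formula \eqref{eq:kkt} are a weighted form of Owen's empirical likelihood \cite{owen}. A similar optimization defines barycentric coordinates in \cite{mlc}. Keeping the weights positive in order to keep a drawing planar is the idea of \cite{fg}, and maximum-type Lyapunov functions are standard in consensus problems \cite{moreau}. The new step is the normalization in \eqref{eq:law}. The error does not depend on the size of a neighborhood, yet it prescribes the absolute speed. The interior agent with the largest error is thus the fastest one, and its interior neighbors cannot make that error worse.
\end{remark}

\section{Application to formation control: convergence of $n$-agent formations}\label{sec:conv}
We now let the boundary agents find their own shape, so that no leader is needed.

\subsection{Equations of motion}
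Number the boundary agents cyclically as $1,\dots,m$. Let $\ell_k=\norm{p_{k+1}-p_k}$, and let $\vartheta_k\in(0,\pi)$ be the exterior angle at agent $k$. For a gain $\gamma>0$, define the distance and angle potential
\begin{equation}\label{eq:U}
U(q)=\sum_{k=1}^m\bigl(\ell_k-\ell_k^*\log\ell_k\bigr)+\gamma\sum_{k=1}^m\bigl(\vartheta_k\cot\vartheta_k^*-\log\sin\vartheta_k\bigr).
\end{equation}
For a speed limit $v>0$, the closed-loop system is
\begin{equation}\label{eq:sys}
\dot p_k=-\frac{v\,\nabla_{p_k}U}{1+\norm{\nabla_{p_k}U}}\quad(k\in\cB),\qquad
\dot p_i=\frac{v\,\sigma_i}{1+\sigma_i}\,\frac{\xi_i}{\norm{\xi_i}}\quad(i\in\cI).
\end{equation}
It uses only the measurements in Assumption~\ref{as:sense}, and all speeds are less than $v$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:bd}
There is $\gamma_0$, depending only on the desired polygon $q^*$, such that the following holds for $\gamma\ge\gamma_0$. From every $q(0)\in\cC$, the boundary subsystem of \eqref{eq:sys} converges to a congruent copy of $q^*$ with exponentially decaying speeds. Solutions starting in a compact subset of $\cC$ remain in a common compact subset of $\cC$.
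\end{lemma}

\subsection{Exponential convergence from every convex drawing}
\begin{theorem}\label{thm:main}
Let $\cG$ be a triangulated disk or a $3$-connected plane graph, and let $p^*\in\cD$. Take $\varepsilon=0$, $\gamma\ge\gamma_0$ and any $v>0$. For every $p(0)\in\cD$, the solution of \eqref{eq:sys} exists for all $t\ge0$, is a convex drawing at all times, and converges exponentially to a configuration congruent to $p^*$. Along the solution, the distance between any two agents, and between any agent and any edge not incident to it, is bounded away from zero.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:bd}, the boundary stays in a compact subset of $\cC$. There $\nabla U$ is bounded, so the boundary speeds are at most some $b<v$. Apply Theorem~\ref{thm:max} with $\varphi(\sigma)=v\sigma/(1+\sigma)$. The solution stays in a compact subset of $\cD$, on which the stated distances have a positive minimum. It converges exponentially to $P(a,q^\infty,0)$, where $q^\infty$ is the image of $q^*$ under an isometry. The image of $p^*$ under this isometry solves the same system \eqref{eq:lin}, so it equals the limit.
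\end{proof}

\begin{remark}
If $\cG$ is a triangulation with a triangular boundary, then $\cD$ consists of all crossing-free drawings with that outer face. A crossing-free motion cannot change the outer face. Hence no controller, even a centralized one, achieves crossing-free convergence from a configuration outside $\cD$.
\end{remark}

\subsection{Arbitrary initial positions of the interior agents}
\begin{theorem}\label{thm:global}
Let $\cG$, $p^*$, $\gamma$ and $v$ be as in Theorem~\ref{thm:main}, and let $\varepsilon>0$.
\begin{enumerate}[(i)]
\item For every $p(0)$ with $q(0)\in\cC$, the solution of \eqref{eq:sys} converges exponentially to a configuration congruent to $p^*$. For almost every such $p(0)$, no collision occurs.
\item For every compact set $\mathcal{K}\subset\cD$, there is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, all solutions starting in $\mathcal{K}$ remain in $\cD$.
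\end{enumerate}
\end{theorem}
\begin{proof}
(i) Convergence follows as in Theorem~\ref{thm:main}. The configurations with a collision lie in finitely many subspaces of dimension $2n-2$. The flow is locally Lipschitz, so their backward orbits form a set of dimension at most $2n-1$, which has measure zero.

(ii) A minimizer of \eqref{eq:H} for $\varepsilon=0$ has $y_i=0$ and is feasible for every $\varepsilon$. The initial errors on $\mathcal{K}$ are therefore bounded independently of $\varepsilon$. By Lemma~\ref{lem:bd}, all boundary paths lie in one compact set $\cC_0\subset\cC$ and share a speed bound $b<v$. So \eqref{eq:rep} holds with one value of $\bar\sigma$ for all $\varepsilon$ and all $p(0)\in\mathcal{K}$. The configurations $P(w,q,0)$ with $w_{ij}\ge\omega(\bar\sigma)$ and $q\in\cC_0$ form a compact subset of the open set $\cD$. The claim follows from the uniform continuity of $P$ on compact sets.
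\end{proof}

If the boundary is a triangle, the condition in (i) only says that three agents are not collinear, and the convergence is almost global.

\subsection{Stacked formations in $\R^3$}
A \emph{stacked mesh} is built from a tetrahedron of four boundary agents. At each step a new agent is inserted into a tetrahedral cell and joined to the four vertices of that cell, which we call its parents. Let $\cC$ now be the set of nondegenerate boundary tetrahedra. Let $\cD$ be the set of configurations with $q\in\cC$ in which every inserted agent is interior to the tetrahedron of its parents. In place of \eqref{eq:U}, take $U=\operatorname{tr}\bigl((\Gamma^*)^{-1}\Gamma\bigr)-\log\det\Gamma$, where $\Gamma$ is the Gram matrix of $z_{14},z_{24},z_{34}$.

\begin{corollary}\label{cor:3d}
With these definitions, Theorems~\ref{thm:max}--\ref{thm:global} hold for stacked meshes in $\R^3$.
\end{corollary}
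\begin{proof}
The dimension matters only in Lemma~\ref{lem:tutte}, its consequence \eqref{eq:D}, and Lemma~\ref{lem:bd}. Let $p=P(w,q,0)$ with $q\in\cC$. The parents of $i$ separate it from the boundary agents other than themselves. A random walk from $i$ with transition probabilities $w$ therefore reaches them almost surely, and each parent is reached first with positive probability. So $p_i$ is a convex combination of its parents with positive coefficients. Induction on the insertion order gives $p\in\cD$, which proves Lemma~\ref{lem:tutte}. Since parents are neighbors, \eqref{eq:D} follows.

As a function of the positive definite matrix $\Gamma$, the potential $U$ has compact sublevel sets, a positive definite Hessian, and the single critical point $\Gamma^*$. The map $q\mapsto\Gamma$ is a submersion on $\cC$ whose fibers are the congruence classes. Step~2 of the Appendix then gives Lemma~\ref{lem:bd}.
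\end{proof}

\section{Application to formation control: uniform rate and robustness}\label{sec:rate}
The rate obtained in Theorem~\ref{thm:main} depends on the initial drawing. In this section we drop the speed limit, take $\varepsilon=0$, and use the speed function
\begin{equation}\label{eq:high}
\varphi(\sigma)=v\Bigl(\exp\Bigl[\frac{4n}{\mu}\Bigl(\sigma+\frac{\sigma^2}2\Bigr)\Bigr]-1\Bigr),\qquad v>0.
\end{equation}

\subsection{Convergence rate and travel distance}
\begin{theorem}\label{thm:rate}
Let the boundary agents rest at $q^*$, and let $R$ be the diameter of this polygon. Under \eqref{eq:law} and \eqref{eq:high}, for every $p(0)\in\cD$ and $i\in\cI$,
\begin{equation}
\norm{p_i(t)-p_i^*}\le\frac{R}{2\,(e^{4vt/R}-1)}\quad(t>0),\qquad
\int_0^\infty\norm{\dot p_i}\,dt\le\frac{2nR}{\mu}\Bigl(\sigma_0+\frac{\sigma_0^2}2\Bigr),
\end{equation}
where $\sigma_0$ is the largest initial error.
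\end{theorem}
\begin{proof}
By Theorem~\ref{thm:max}, $p(t)\in\cD$ and $p(t)\to p^*$. We replace the constants $\psi_j$ by the position-dependent quantities
\[
\Psi_j=2nR-\sum_{k\in\cV}\norm{p_j-p_k}\in[nR,2nR],\qquad j\in\cV.
\]
For $i\in\cI$ we have $p_i=\sum_jw_{ij}p_j$. Applying Jensen's inequality to the terms with $k\ne i$, and keeping the term $k=i$, gives
\begin{equation}\label{eq:jensen}
\sum_jw_{ij}\Psi_j\le\Psi_i-\sum_jw_{ij}\norm{z_{ji}}.
\end{equation}
Let $\Phi=\max_{i\in\cI}s_i/\Psi_i$. Suppose that $\Phi>0$ and that $i$ attains the maximum. Then $S\le2nR\Phi\le2s_i$, so $|\dot\Psi_i|\le n(s_i+S)\le3ns_i$. By \eqref{eq:key}, \eqref{eq:jensen} and Lemma~\ref{lem:H}-(v),
\[
\dot s_i\le-\Phi\,\kappa_i\sum_jw_{ij}\norm{z_{ji}}\le-\Phi\,\frac{2\mu\varphi'(\sigma_i)}{1+\sigma_i}=-8n(s_i+v)\Phi .
\]
Consequently,
\[
\dot\Phi=\frac{\dot s_i-\Phi\dot\Psi_i}{\Psi_i}\le-\frac{(5ns_i+8nv)\Phi}{\Psi_i}\le-4n\Phi^2-\frac{4v}{R}\Phi .
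\]
Thus $Y=nR\Phi/v$ satisfies
\[
\dot Y\le-\frac{4v}{R}Y(1+Y),\qquad S\le2vY,\qquad Y(0)\le S(0)/v .
\]
Differentiating $Y/(1+Y)$ and $\log(1+Y)$, respectively, we obtain
\[
Y(t)\le\frac1{e^{4vt/R}-1},\qquad \int_t^\infty S\,dt'\le\frac R2\log\bigl(1+Y(t)\bigr).
\]
The first claim follows from $\log(1+Y)\le Y$. The second follows by taking $t=0$ and using \eqref{eq:high}.
\end{proof}

\begin{remark}
The first bound does not involve the graph or the initial drawing, but this is paid for by the gain in \eqref{eq:high}. The second bound is unaffected by a rescaling of time. Suppose that each interior agent initially has a disk of radius $\rho$ around it inside the convex hull of its neighbors. Since $1+\xi_i^\top z_{ji}>0$ for all $j$, we have $\norm{\xi_i}<1/\rho$, and hence $\sigma_0^2/2\le\log(1+R/\rho)$. Each agent therefore travels a distance $O\bigl(nR\mu^{-1}\log(1+R/\rho)\bigr)$.
\end{remark}

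\subsection{Bounded disturbances}
\begin{theorem}\label{thm:robust}
Let $\dot p_i=u_i+\delta_i(t)$ for $i\in\cI$, where $u_i$ is given by \eqref{eq:law} and \eqref{eq:high}, and $\delta_i$ is measurable and bounded. Let the boundary follow any Lipschitz path in $\cC$. If $p(0)\in\cD$, then the solution exists and is a convex drawing for all $t\ge0$.
\end{theorem}
\begin{proof}
Let $\bar\delta$ bound the disturbances and the boundary speeds. In Lemma~\ref{lem:ineq}-(ii), $\eta=(\mu/2e)^n\exp\bigl(-n\bar\sigma^2/(2\mu)\bigr)$, so $\eta\varphi(\bar\sigma)\to\infty$ as $\bar\sigma\to\infty$. Choose $\bar\sigma$ with $\varphi(\bar\sigma)>\max\{2S(0),2\bar\delta/\eta\}$, and let $\Phi=\max_{i\in\cI}s_i/\psi_i$.

As long as $\Phi\le\varphi(\bar\sigma)$, all errors are at most $\bar\sigma$. For a maximizing agent with $s_i>0$, Lemma~\ref{lem:ineq} then gives $\dot s_i\le\kappa_i(-\eta\Phi+2\bar\delta)$. Since $\Phi(0)\le2S(0)$, it follows that $\Phi\le\max\{2S(0),2\bar\delta/\eta\}<\varphi(\bar\sigma)$ on the whole interval of existence. Hence \eqref{eq:rep} holds, and the proof ends as in Theorem~\ref{thm:max}-(i).
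\end{proof}

\section{Examples}\label{sec:ex}
We give two examples in which the standard laws leave $\cD$.

\smallskip
\noindent\textbf{Example 1 (gradient law).}
Consider three agents under the law of \cite{kwon}, with desired values $\norm{z_{21}^*}=\norm{z_{31}^*}=1$ and an angle of $60^\circ$ at agent~$1$. Write $z_{21}=rx$ and $z_{31}=Ly$ with unit vectors $x,y$. Put $c=x^\top y$ and $\lambda=(c-\frac12)/r$. The gradient flow of $\frac12\bigl[(r^2-1)^2+(L^2-1)^2+(c-\frac12)^2\bigr]$ is
\[
\dot p_2=-2r(r^2-1)x-\lambda(y-cx),\qquad \dot p_3=-2L(L^2-1)y-\frac{\lambda r}{L}(x-cy),\qquad \dot p_1=-\dot p_2-\dot p_3 .
\]
In the region $2\le L\le3$, $|\lambda|\le30$, $0<r\le r_0$, the velocities are bounded and $c=\frac12+O(r)$. Differentiation gives
\[
\dot r=-L(L^2-1)+O(r),\qquad r^2\dot\lambda=-\tfrac32\bigl(\lambda+L(L^2-1)\bigr)+O(r).
\]
Here $6\le L(L^2-1)\le24$. For small $r_0$, we thus have $\dot r\le-5$, and no solution leaves through $|\lambda|=30$. If $2.4<L(0)<2.6$, then $L$ cannot leave $[2,3]$ within time $r_0/5$, again for small $r_0$. Hence agents $1$ and $2$ collide in finite time from an open set of noncollinear initial configurations. The no-collision assumption in the three-agent theorem of \cite{kwon} therefore cannot be dropped.

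\smallskip
\noindent\textbf{Example 2 (linear law).}
Let the boundary agents $A,B,C$ be at rest. Insert agent $1$ in the triangle $ABC$, agent $2$ in $AB1$, agent $3$ in $A12$, and agent $4$ in $123$, joining each to the vertices of its triangle. For every $\delta>0$, there is a convex drawing with all four agents within $\delta$ of $p_C$. Run $\dot p_i=\sum_ja_{ij}z_{ji}$ with any fixed weights.

Choose a unit vector $\nu$ with $\nu^\top z_{AC}>0$ and $\nu^\top z_{BC}>0$, and put $c_0=\mu\nu^\top z_{AC}$. Up to time $3\delta/c_0$, the four agents stay within $O(\delta)$ of $p_C$. During this time $\dot p_4=O(\delta)$, whereas $\nu^\top\dot p_i\ge c_0-O(\delta)$ for $i=1,2,3$, because these agents are adjacent to $A$. At time $3\delta/c_0$ we get $\nu^\top z_{i4}\ge\delta-O(\delta^2)>0$ for $i=1,2,3$ and small $\delta$. Agent $4$ has then left the triangle $123$.

\section{Conclusion}\label{sec:con}
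This paper showed that memoryless local feedback takes every convex drawing of a triangulated disk or a $3$-connected plane graph to any other, up to congruence, without collisions or crossings. The proof combines a maximum principle for the barycentric error with Tutte's theorem. The results assume a strictly convex boundary and single-integrator agents. In $\R^3$ they cover only stacked meshes, since Lemma~\ref{lem:tutte} fails for general tetrahedral meshes \cite{fpt}. It remains open whether a polynomial convergence time is possible under a fixed speed limit.

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:bd}]
\emph{Step 1: for large $\gamma$, every critical point of $U$ in $\cC$ is congruent to $q^*$.}
After reflections, we may assume that both polygons are counterclockwise. Write $p_{k+1}-p_k=\ell_kt_k$ with $t_k=(\cos\beta_k,\sin\beta_k)^\top$, where $\beta_{k+m}=\beta_k+2\pi$ and $\vartheta_k=\beta_k-\beta_{k-1}$. Modulo translations, the polygon is described by $(\ell,\beta)$ subject to the regular constraint $\sum_k\ell_kt_k=0$. At a critical point there is therefore a multiplier $F\in\R^2$ with
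\begin{equation}\label{eq:crit}
1-\frac{\ell_k^*}{\ell_k}=F^\top t_k,\qquad \gamma(h_k-h_{k+1})=\ell_kF^\top t_k^\perp ,
\end{equation}
where $h_k=\cot\vartheta_k^*-\cot\vartheta_k$.

Multiplying the first equation by $\ell_k$ and summing shows that the perimeter equals $L^*=\sum_k\ell_k^*$. The number $h_k$ has the sign of $\vartheta_k-\vartheta_k^*$, and these differences sum to zero. So $\min_kh_k\le0\le\max_kh_k$, and the second equation gives
\begin{equation}\label{eq:hb}
|\vartheta_k-\vartheta_k^*|\le|h_k|\le L^*\norm{F}/\gamma .
\end{equation}

Let $\vartheta_l$ be the largest exterior angle. If $F\neq0$, some $t_k$ makes an angle of at most $\vartheta_l/2$ with $F$. Since $F^\top t_k<1$, we get $\norm{F}\cos(\vartheta_l/2)<1$, and hence $|h_l|\cos(\vartheta_l/2)\le L^*/\gamma$. For each $k$, the quantity $|\cot\vartheta_k^*-\cot\vartheta|\cos(\vartheta/2)$ tends to $\frac12$ as $\vartheta\to\pi$. For $\gamma\ge4L^*$, the angle $\vartheta_l$ is therefore bounded away from $\pi$, and $\norm{F}\le C_0$ for a constant $C_0$ depending only on $q^*$.

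Rotate $q^*$ so that $t_1^*=t_1$. By \eqref{eq:hb}, $\norm{t_k-t_k^*}\le mL^*\norm{F}/\gamma$. The first equation in \eqref{eq:crit} and the closure of both polygons give
\[
\sum_k\ell_k(F^\top t_k)^2=\sum_k(\ell_k-\ell_k^*)F^\top t_k=-F^\top\sum_k\ell_k^*(t_k-t_k^*)\le\frac{m(L^*)^2}{\gamma}\norm{F}^2 .
\]
On the other hand, $\ell_k\ge\ell_k^*/(1+C_0)$. Moreover, $\sum_k\ell_k^*t_kt_k^\top$ differs by $O(1/\gamma)$ from the positive definite matrix $\sum_k\ell_k^*t_k^*t_k^{*\top}$. For large $\gamma$, the left side is thus at least $c\norm{F}^2$, with $c>0$ depending only on $q^*$. This forces $F=0$ once $\gamma$ exceeds some $\gamma_0$. Then \eqref{eq:crit} and \eqref{eq:hb} give $\ell=\ell^*$ and $\vartheta=\vartheta^*$.

\emph{Step 2: convergence.}
Each summand of \eqref{eq:U} has a positive second derivative, is minimized at the desired value, and tends to infinity at both ends of its domain. Hence the sublevel sets of $U$ in $\cC$ are compact modulo translations. They are forward invariant, because
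\[
\dot U=-v\sum_{k\in\cB}\frac{\norm{\nabla_{p_k}U}^2}{1+\norm{\nabla_{p_k}U}} .
\]
The lengths and angles determine a convex polygon smoothly up to congruence, so the Hessian of $U$ at $q^*$ is positive definite transversally to the rigid motions. With Step~1 and compactness, this gives constants $c,C>0$ on each sublevel set such that
\[
c\,\bigl(U-U(q^*)\bigr)\le\norm{\nabla U}^2\le C\,\bigl(U-U(q^*)\bigr).
\]
Therefore $U-U(q^*)$ and the speeds decay exponentially, uniformly on the sublevel set. The path lengths are uniformly bounded, which also bounds the translations and proves the lemma.
\end{proof}

\end{document}
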